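\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assu}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exam}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\title{\Large Optimal Auto-Regressive Approximation of Non-Stationary Time Series Without Uniform Positive Definiteness}
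\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic structural question about a time series is how closely it can be imitated by an auto-regression of moderate order. Ding and Zhou proved that a short-range dependent non-stationary series is close to a white-noise-driven AR($b$) process, provided that its covariance matrix is uniformly positive definite. We show that this proviso can be removed, and we determine what its removal costs. Every series with finite variances is within $Cb^{-3/2}\sum_{m\le b}m^{1/2}\theta(m)$ of an AR($b$) process, in $\mathcal L^2$ and uniformly in time. Here $\theta(m)$ is the size of the best $m$-step linear forecast and $C$ is an absolute constant. When the physical dependence measure decays like $j^{-\tau}$, the optimal error is of order $b^{1/2-\tau}$ for $1/2<\tau<2$, $b^{-3/2}\log b$ for $\tau=2$, and $b^{-3/2}$ for $\tau>2$. We also give matching upper and lower bounds in terms of the smallest eigenvalue of the covariance matrix, which connect these rates with the uniformly positive definite case. The approximation extends to vector time series with constants that do not depend on the dimension.
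\end{abstract}

\section{Introduction}

Auto-regressive (AR) models are routinely used for time series that are not believed to be auto-regressive. For a stationary series with short memory and a strictly positive spectral density, this practice is supported by the inequality of \citet{Baxter}. \citet{DZ19} obtained a non-stationary counterpart under two hypotheses. The first is that the physical dependence measure decays like $j^{-\tau}$ with $\tau>5$. The second is that the series is uniformly positive definite in covariance (UPDC): the smallest eigenvalue of its covariance matrix is at least a fixed $\kappa>0$. Their main theorem approximates such a series of length $n$ by a white-noise-driven AR process of order $b\asymp n^{(1+\epsilon)/\tau}$, with error of order $n^{-1+(2+\epsilon)/\tau}$. The journal version \citep[Theorem 2.5]{DZ23} assumes UPDC and covariance decay $j^{-\tau}$ with $\tau>3/2$, and bounds the error by $C(\log b)^{\tau-1}b^{3/2-\tau}$ in $\mathcal L^2$, uniformly in time. We measure the error in the same way as the journal version.

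The UPDC condition excludes many simple series. It fails for over-differenced series, for filtered series whose spectrum vanishes at a seasonal frequency, and for panels with nearly collinear coordinates. It is also essential to the existing argument, which bounds the best linear prediction coefficients and then discards those at large lags. Without UPDC these coefficients can grow exponentially with the lag, even for a moving average of order one (Example \ref{ex:noninv}).

This paper makes three contributions. Firstly, we prove that the AR approximation theorem holds with no eigenvalue condition (Theorem \ref{thm:main}). The bound has an absolute constant and applies to every series with finite variances, including those with a singular covariance matrix. Under physical dependence of order $j^{-\tau}$ it tends to zero for every $\tau>1/2$. The proof does not invert the covariance matrix. We represent the series as a filter applied to white noise, and study the noise paths that the filter annihilates on a window of time. Only through these paths can the past and the future be partially correlated given the window. We split their space into two orthogonal parts, one vanishing at each end of the window, at the price of a small change in the filter. A matrix-valued maximal inequality gives the sharp size of this change.

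Secondly, we determine how the error depends on the smallest eigenvalue $\kappa\ge0$ (Theorem \ref{thm:kappa}). For $\tau>2$, for instance, the bound is
\[
C\big\{b^{1/2-\tau}+b^{-3/2}\exp(-c\sqrt\kappa\,b)\big\},
\]
with constants free of $\kappa$. Once $b$ exceeds a multiple of $\kappa^{-1/2}$, the approximating process can be driven by the prediction errors of the series itself, as in \citet{DZ19}. The $\mathcal L^2$ rates quoted above are thus improved as a special case.

Thirdly, we show that the bounds are optimal (Theorem \ref{thm:lower}). The lower bounds hold against all AR($b$) processes, whatever their coefficients and driving noise. In particular, removing UPDC costs nothing in rate when $\tau<2$, while for $\tau>2$ the rate stops improving at $b^{-3/2}$.

Other work on this problem also assumes a lower eigenvalue bound. \citet{KS} study inverse covariances and Baxter-type inequalities for multivariate non-stationary series, and \citet{DQW} obtain vector AR approximations of locally stationary series of fixed dimension. The relevant results on the decay of inverses and triangular factors require a bounded inverse; see \citet{DMS}, \citet{Jaffard}, \citet{BL} and \citet{KSW}. For fixed $\kappa>0$ and $\tau>1$, Jaffard's theorem already shows that the prediction coefficients are $O(j^{-\tau})$. The rate $b^{1/2-\tau}$ is therefore to be expected in that case, and our contribution concerns small or vanishing $\kappa$.

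For stationary series, it is classical that a continuous spectral density with zeros is still a uniform limit of AR spectral densities \citep[Section 4.4]{BD}. Rates for the related scalar problem of approximation by reciprocals of polynomials are given by \citet{LLS} and \citet{DLY}. These results rely on a scalar spectral density, and we know of no analogue for general non-stationary series. Our maximal inequality belongs to the family introduced by \citet{Cuculescu} and \citet{Yeadon}. We prove the form that we need from a matrix version of the queueing recursion of \citet{Lindley}.

Section \ref{sec:upper} states the approximation theorems and Section \ref{sec:lower} shows that they are optimal. Section \ref{sec:ext} treats covariance decay and vector time series. All proofs are in the supplementary material that follows the references.

\section{AR approximation for non-stationary time series without UPDC}\label{sec:upper}

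We write $\|\cdot\|_2$ for the $\mathcal L^2$ norm of a random variable. For a vector, $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms. For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Inequalities between symmetric matrices refer to the positive semi-definite order.

Let $x=\{x_i\}_{i=1}^n$ be a real time series with finite variances, whose law may depend on $n$, and let $\Sigma$ be its covariance matrix. Let $\mathcal P_k$ be the $\mathcal L^2$ projection onto the span of $\{x_j-\E x_j:1\le j\le k\}$, with $\mathcal P_k=0$ for $k\le0$. The one-step prediction errors are $\epsilon_i=x_i-\E x_i-\mathcal P_{i-1}x_i$. We assume that $\mathcal L^2$ of the probability space is infinite-dimensional, enlarging the space if necessary.

\begin{defn}
A series $\{y_i\}_{i=1}^n$ is an AR($b$) process if
\begin{equation}\label{eq:ar}
y_i=\phi_{i0}+\sum_{j=1}^{\min\{b,i-1\}}\phi_{ij}y_{i-j}+z_i,\qquad 1\le i\le n,
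\end{equation}
where the $\phi_{ij}$ are deterministic and the $z_i$ are centred and uncorrelated, with finite variances that may depend on $i$. The best approximation error is
\[
\cE_b(x)=\inf\Big\{\max_{1\le i\le n}\|x_i-y_i\|_2:\ \{y_i\}\text{ is an AR($b$) process}\Big\}.
\]
We write $\cE_b^\circ(x)$ for the same infimum restricted to processes with $z_i=\epsilon_i$ for all $i$.
\end{defn}

Clearly $\cE_b(x)\le\cE_b^\circ(x)$. We measure dependence by
\[
\theta(m)=\max_{1\le i\le n}\|\mathcal P_{i-m}x_i\|_2,\qquad m\ge1.
\]
This is a linear analogue of the mixingale coefficients of \citet{McLeish}. It is non-increasing in $m$ and depends only on $\Sigma$. Explicit rates will be stated under the following assumption.

\begin{assu}\label{assu}
There are constants $\tau>1/2$ and $K>0$ such that $\theta(m)\le Km^{1/2-\tau}$ for all $m\ge1$.
\end{assu}

To compare it with earlier hypotheses, suppose that $x_i=G_i(\cF_i)$, where $\cF_i=(\ldots,\eta_{i-1},\eta_i)$ and the $\eta_i$ are i.i.d. Let $x_i^{(j)}$ be obtained from $x_i$ by replacing $\eta_{i-j}$ with an independent copy. The physical dependence measure of \citet{Wu} is $\delta(j)=\max_i\|x_i-x_i^{(j)}\|_2$.

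\begin{lem}\label{lem:suff}
Let $\tau>1/2$. If $\delta(j)\le K_0j^{-\tau}$ for all $j\ge1$, then Assumption \ref{assu} holds with $K=C_\tau K_0$. If instead $\Sigma\ge\kappa I$ with $\kappa>0$ and $|\Sigma_{ij}|\le K_0|i-j|^{-\tau}$ for $i\ne j$, then it holds with $K=C_\tau K_0\kappa^{-1/2}$.
\end{lem}

Thus Assumption \ref{assu} follows from the dependence hypothesis of \citet{DZ19} alone, and also from the hypotheses of \citet{DZ23}.

\subsection{AR approximation with no eigenvalue condition}

Our main result is the following.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that, for every time series with finite variances and all $n,b\ge1$,
\begin{equation}\label{eq:main}
\cE_b(x)\le\frac{C}{b^{3/2}}\sum_{m=1}^b m^{1/2}\theta(m).
\end{equation}
\end{thm}

The right-hand side is at most a constant times a weighted average of $\theta(1),\ldots,\theta(b)$. Hence, if $\theta(m)$ is bounded by a null sequence that does not depend on $n$, the error vanishes for any diverging order $b=b(n)$. To state polynomial rates, put
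\[
s_b=\sum_{j=1}^b j^{1-\tau}.
\]
Under Assumption \ref{assu} the bound \eqref{eq:main} is at most $CKb^{-3/2}s_b$, which gives the next statement.

\begin{cor}\label{cor:rates}
Under Assumption \ref{assu}, for all $n\ge1$ and $b\ge2$,
\[
\cE_b(x)\le C_\tau K\times
\begin{cases}
b^{1/2-\tau}, & 1/2<\tau<2;\\
b^{-3/2}\log b, & \tau=2;\\
b^{-3/2}, & \tau>2.
\end{cases}
\]
\end{cor}

\subsection{AR approximation with a small eigenvalue bound}

The next theorem describes how a lower bound on the eigenvalues speeds up the approximation. The bound $\kappa$ may depend on $n$ and may be zero.

\begin{thm}\label{thm:kappa}
Suppose that Assumption \ref{assu} holds and that $\Sigma\ge\kappa I$ for some $\kappa\ge0$. There are constants $C,c>0$, depending only on $\tau$, such that for all $n,b\ge1$,
\begin{equation}\label{eq:kappa}
\cE_b(x)\le CK\left\{b^{1/2-\tau}+\frac{s_b}{b^{3/2}}\exp\Big(-\frac{c\sqrt\kappa\,b}{Ks_b}\Big)\right\}.
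\end{equation}
If $\sqrt\kappa\,b\ge CKs_b$, the same bound holds for $\cE_b^\circ(x)$.
\end{thm}

\begin{rem}
For fixed $K$, $\kappa>0$ and $\tau>1$, the last condition holds for all large $b$, and $\cE_b^\circ(x)=O(b^{1/2-\tau})$. With $b\asymp n^{(1+\epsilon)/\tau}$ this is $O(n^{-1-\epsilon+(1+\epsilon)/(2\tau)})$. The driving noise and the order are those of \citet{DZ19}, but the coefficients are chosen differently.
\end{rem}

\section{Optimality of the AR approximation rates}\label{sec:lower}

In this section $\{\eta_i\}$ are i.i.d.\ standard Gaussian random variables.

\begin{thm}\label{thm:lower}
Let $\tau>1/2$, $0\le\kappa\le1$, $b\ge1$ and $n\ge15b$. There is a linear process $x_i=\sum_{j=1}^ia_{ij}\eta_j$, with $|a_{ii}|\le4$, $|a_{ij}|\le(i-j)^{-\tau}$ for $j<i$, and $\Sigma\ge\kappa I$, such that
\begin{equation}\label{eq:lower}
\cE_b(x)\ge c_\tau\left\{b^{1/2-\tau}+\frac{s_b}{b^{3/2}}\exp\Big(-\frac{8\sqrt\kappa\,b}{s_b}\Big)\right\},
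\end{equation}
where $c_\tau>0$ depends only on $\tau$.
\end{thm}

These processes have bounded variances and satisfy $\delta(j)\le\sqrt2\,j^{-\tau}$. Taking $\kappa=0$ shows that all three rates in Corollary \ref{cor:rates} are optimal, including the logarithm. For $0\le\kappa\le1$, the bound \eqref{eq:kappa} is optimal up to the values of $C$ and $c$. The rate $b^{-3/2}$ is already attained by one familiar stationary series.

\begin{exam}[Over-differenced white noise]\label{ex:diff}
Let $x_i=\eta_i-\eta_{i-1}$. For $n\ge3b+2$,
\[
\tfrac12(3b+3)^{-3/2}\le\cE_b(x)\le Cb^{-3/2}.
\]
\end{exam}

The next example shows that the freedom to choose the driving noise in Theorem \ref{thm:main} is necessary. It also shows that the decay of the prediction coefficients does not survive the removal of UPDC.

\begin{exam}[Non-invertible moving average]\label{ex:noninv}
Let $x_1=\eta_1$ and $x_i=\eta_i-2\eta_{i-1}$ for $i\ge2$. The best linear predictor of $x_i$ is $-\sum_{j=1}^{i-1}2^jx_{i-j}$. For $n\ge b+2$,
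\[
\cE_b(x)\le Cb^{-3/2}\qquad\text{and}\qquad\cE_b^\circ(x)\ge(b+1)^{-1/2}.
\]
\end{exam}

\section{AR approximation under covariance decay and for vector time series}\label{sec:ext}

The UPDC condition can also be removed when, as in \citet{DZ23}, only the decay of the covariances is assumed.

\begin{cor}\label{cor:cov}
Let $v=\max_i\Sigma_{ii}$ and $t_m=\max_i\sum_{j:|i-j|>m}|\Sigma_{ij}|$. For $1\le m\le b$,
\[
\cE_b(x)\le\sqrt{t_m}+C\sqrt{v+t_m}\,(m/b)^{3/2},
\]
where $C$ is absolute. In particular, if $|\Sigma_{ij}|\le K_0(1+|i-j|)^{-\tau}$ with $\tau>1$, then $\cE_b(x)=O(b^{-3(\tau-1)/(2\tau+4)})$ uniformly in $n$.
\end{cor}

We do not claim that the last exponent is optimal for this class.

Now let $\bm x_i=(x_{i1},\ldots,x_{id})^\top$ be a vector series with finite variances. For $m\ge0$, project $x_{ir}-\E x_{ir}$ onto the span of all centred coordinates of $\bm x_1,\ldots,\bm x_{i-m}$. Let $\bar\theta(m)$ be the largest $\mathcal L^2$ norm of this projection over $i$ and $r$. A VAR($b$) process is defined by \eqref{eq:ar} with matrix coefficients, a vector intercept and serially uncorrelated vector noise.

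\begin{cor}\label{cor:var}
For all $n,d,b\ge1$ there is a VAR($b$) process $\{\bm y_i\}$ such that
\[
\max_{i,r}\|x_{ir}-y_{ir}\|_2\le\frac{C}{b^{3/2}}\sum_{m=0}^b(m+1)^{1/2}\bar\theta(m),
\]
where $C$ is absolute.
\end{cor}

The dimension enters only through $\bar\theta$, and the coordinates may be exactly collinear.

\newpage
\begin{center}
{\Large Supplementary material}
\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

\section{Further remarks}

The exponent $3/2$ has a simple origin in Example \ref{ex:diff}. On a window of length $L$, the difference filter annihilates the unit vector with constant entries $L^{-1/2}$. If this vector is brought down to zero linearly across the window, its differences are of size $L^{-3/2}$. Lemma \ref{lem:cut} achieves the same for an arbitrary time-varying filter, simultaneously for all the vectors that it annihilates. The threshold $\tau=2$ corresponds to Sobolev smoothness $3/2$ of a transfer function. This is also the limiting smoothness for the map $f\mapsto|f|$ found by \citet{BM}, although we do not use their result.

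Our theorems are structural. The approximating process is built window by window, and is in general non-stationary even when $x$ is stationary. We do not assert that its coefficients are bounded or vary smoothly in time. In particular, we do not remove UPDC from the estimation and testing results of \citet{DZ19}.

\section{Auxiliary lemmas}

Intervals of indices consist of integers. We write $P_I$ for the coordinate projection onto the indices in $I$, and $P_k=P_{(-\infty,k]}$. The positive part of a symmetric matrix $S$ is $S_+$. We begin with the maximal inequality.

\begin{lem}\label{lem:max}
Let $F_k$, $k\in\mathbb Z$, be positive semi-definite operators on a Euclidean space, finitely many of them non-zero, and let $\lambda>0$. There are orthogonal projections $\Pi_k$ such that
\[
\Pi_k\Big(\sum_{k-r<j\le k}F_j\Big)\Pi_k\le\lambda rI\quad\text{for all }k\text{ and }r\ge1,
\qquad\sum_k(I-\Pi_k)\le\lambda^{-1}\sum_kF_k.
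\]
\end{lem}

\begin{proof}
Put $Q_k=0$ for all $k$ before the first non-zero $F_k$, and then $Q_k=(Q_{k-1}+F_k-\lambda I)_+$. Let $\Pi_k$ be the projection onto $\ker Q_k$. The operator $Q_{k-1}+F_k-Q_k$ is the function $t\mapsto\min\{t,\lambda\}$ applied to $Q_{k-1}+F_k\ge0$. Therefore
\[
\lambda(I-\Pi_k)\le Q_{k-1}+F_k-Q_k\le\lambda I.
\]
Summing the right inequality over $(k-r,k]$ gives $\sum_{k-r<j\le k}F_j\le\lambda rI+Q_k$. Multiplying by $\Pi_k$ on both sides proves the first claim. Summing the left inequality over $k\le k'$, dropping $-Q_{k'}$ and letting $k'\to\infty$ proves the second.
\end{proof}

The next three lemmas concern a filter restricted to a window. Let $L\ge2$ be a power of two and $\cD=\{1,2,4,\ldots,L/2\}$. Let $\vartheta_m\ge0$, $m\in\cD$, be numbers that are not all zero, and put
\[
\beta=\sum_{m\in\cD}m^{3/2}\vartheta_m.
\]
A \emph{window matrix} is a matrix $M=(a_{ij})$, with rows $i\in(0,N]$ and columns $j\in(-L,N]$, such that $a_{ii}\ne0$, $a_{ij}=0$ unless $0\le i-j<L$, and
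\begin{equation}\label{eq:window}
\sum_{j:\,m\le i-j<2m}a_{ij}^2\le\vartheta_m^2\qquad\text{for all }i\text{ and all }m\in\cD.
\end{equation}
It acts on $H=\R^{(-L,N]}$, and we write $\cN=\ker M$. By forward substitution, $\dim\cN=L$ and $P_0$ is injective on $\cN$.

The main estimate says that the elements of $\cN$ can be cut off by one linear map while staying almost annihilated by every row.

\begin{lem}\label{lem:cut}
Let $M$ be a window matrix, $0\le p\le p'\le N$ and $\ell=p'-p+1$. There is a linear map $T:\cN\to H$ such that, for every $e\in\cN$, the vector $Te-P_{p'}e$ is supported in $(p,p']$ and
\[
|Te-P_{p'}e|\le4|P_{(p-L,p']}e|,\qquad|MTe|_\infty\le400\,\beta\ell^{-3/2}|P_{(p-L,p']}e|.
\]
In particular, $Te$ agrees with $e$ at indices $j\le p$ and vanishes at indices $j>p'$.
\end{lem}

\begin{proof}
Throughout the proof $k$ ranges over $[p,p']$. Let $J_k$ be the matrix with entries $a_{ij}\mathbf 1(j\le k<i)$. For $e\in\cN$ we have $MP_ke=J_ke$, since $(MP_ke)_i=(Me)_i=0$ for $i\le k$. The non-zero columns of $J_k$ lie in $(p-L,p']$. Let $\Pi$ be the orthogonal projection of $H$ onto $P_{(p-L,p']}\cN$, and put
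\[
B_k=J_k\Pi,\qquad B=B_{p'},\qquad D=MP_{(p,p']},\qquad S=BB^\top-16DD^\top.
\]
Then $B_kP_{(p-L,p']}e=MP_ke$ for $e\in\cN$, and hence
\begin{equation}\label{eq:conserve}
B-B_k=DP_{(k,p']}\Pi.
\end{equation}

\emph{Step 1: a weighted trace bound.} Let $w_1,\ldots,w_N$ be positive with sum one, and let $\Lambda=\operatorname{diag}(\sqrt{w_i})$. We show that
\begin{equation}\label{eq:trace}
\tr(\Lambda S\Lambda)_+\le h^2,\qquad h:=200\,\beta\ell^{-3/2}.
\end{equation}
Let $V$ be the projection onto the span of the eigenvectors of $\Lambda S\Lambda$ with positive eigenvalues. Put $Z=V\Lambda B$ and $Z_k=V\Lambda B_k$. Then
\[
0\le\tr(\Lambda S\Lambda)_+=\|Z\|_F^2-16\|V\Lambda D\|_F^2.
\]
It therefore suffices to show that $\|Z\|_F\le h$. The same display and \eqref{eq:conserve} give
\begin{equation}\label{eq:close}
\|Z-Z_k\|_F\le\|V\Lambda D\|_F\le\tfrac14\|Z\|_F.
\end{equation}

Take $\lambda=32/\ell$. Apply Lemma \ref{lem:max} to the operators $\Pi P_{\{j\}}\Pi$ on the range of $\Pi$. Apply it also, with time reversed, to the operators $VP_{\{i\}}V$ on the range of $V$. We obtain projections $\Pi_k\le\Pi$ and $V_k\le V$ such that, for all $r\ge1$,
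\begin{gather}
\|P_{(k-r,k]}\Pi_k\|^2\le\lambda r,\qquad\|V_kP_{(k,k+r]}\|^2\le\lambda r,\label{eq:flat}\\
\sum_k(\Pi-\Pi_k)\le\lambda^{-1}\Pi,\qquad\sum_k(V-V_k)\le\lambda^{-1}V.\label{eq:most}
\end{gather}
The two terms in $Z-V_kZ\Pi_k=(V-V_k)Z+V_kZ(\Pi-\Pi_k)$ are orthogonal in the Frobenius inner product. By \eqref{eq:most},
\[
\frac1\ell\sum_k\|Z-V_kZ\Pi_k\|_F^2\le\frac1\ell\sum_k\Big(\|(V-V_k)Z\|_F^2+\|Z(\Pi-\Pi_k)\|_F^2\Big)\le\frac{2\|Z\|_F^2}{\lambda\ell}=\frac{\|Z\|_F^2}{16}.
\]
Now average over $k$ the inequality
\[
\|Z\|_F\le\|Z-V_kZ\Pi_k\|_F+\|Z-Z_k\|_F+\|V_kZ_k\Pi_k\|_F.
\]
The first two terms each contribute at most $\|Z\|_F/4$, the second by \eqref{eq:close}. Hence
\begin{equation}\label{eq:avg}
\|Z\|_F\le\frac2\ell\sum_k\|V_k\Lambda J_k\Pi_k\|_F.
\end{equation}

Write $J_k=\sum_{m\in\cD}J_{k,m}$, where $J_{k,m}$ keeps the entries with $m\le i-j<2m$. Its non-zero rows lie in $(k,k+2m]$ and its non-zero columns in $(k-2m,k]$. By \eqref{eq:flat},
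\[
\|V_k\Lambda J_{k,m}\Pi_k\|_F\le2\lambda m\|\Lambda J_{k,m}\|_F.
\]
A given entry of $M$ occurs in $J_{k,m}$ for fewer than $2m$ values of $k$. Thus \eqref{eq:window} and $\sum_iw_i=1$ give $\sum_k\|\Lambda J_{k,m}\|_F^2\le2m\vartheta_m^2$. By \eqref{eq:avg} and the Cauchy--Schwarz inequality,
\[
\|Z\|_F\le4\lambda\sum_{m\in\cD}m\Big(\frac{2m}{\ell}\Big)^{1/2}\vartheta_m=128\sqrt2\,\beta\ell^{-3/2}\le h.
\]

\emph{Step 2: from weighted averages to every row.} Let $\mathcal W$ be the convex set of symmetric matrices $W$ with $W\ge0$ and $W\ge S$. For positive weights as above, $W=\Lambda^{-1}(\Lambda S\Lambda)_+\Lambda^{-1}$ belongs to $\mathcal W$ and satisfies $\sum_iw_iW_{ii}\le h^2$ by \eqref{eq:trace}.

We claim that some $W\in\mathcal W$ has $W_{ii}<4h^2$ for all $i$. Otherwise the convex set of diagonals of elements of $\mathcal W$ is disjoint from the open orthant $(-\infty,4h^2)^N$. A separating hyperplane then gives a probability vector $w'$ with $\sum_iw_i'W_{ii}\ge4h^2$ for all $W\in\mathcal W$. The positive weights $w_i=(w_i'+1/N)/2$ satisfy $\sum_iw_iW_{ii}\ge2h^2$ for all $W\in\mathcal W$, which is a contradiction.

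\emph{Step 3: the map $T$.} For this $W$ we have $BB^\top\le16DD^\top+W$. Recall that $BB^\top\le GG^\top$ implies $B=GR$ for some $R$ with $\|R\|\le1$ \citep{Douglas}. Taking $G=(4D,W^{1/2})$ gives
\[
B=4DR_1+W^{1/2}R_2,\qquad\|R_1\|,\|R_2\|\le1.
\]
For $e\in\cN$, put $e'=P_{(p-L,p']}e$ and $Te=P_{p'}e-4P_{(p,p']}R_1e'$. The support property and the first bound are immediate. Moreover $MTe=Be'-4DR_1e'=W^{1/2}R_2e'$, and row $i$ of $W^{1/2}$ has norm $W_{ii}^{1/2}<2h$. This proves the second bound.
\end{proof}

We next replace $\cN$ by a space of the same dimension that splits into orthogonal left and right parts.

\begin{lem}\label{lem:split}
Let $M$ be a window matrix with $N=3L$. There are mutually orthogonal subspaces $\cN_1,\cN_2\subset H$ with $\dim\cN_1+\dim\cN_2=L$ such that:
\begin{enumerate}
\item[(i)] the vectors in $\cN_1$ vanish at indices $j>2L$, and those in $\cN_2$ vanish at indices $j\le0$;
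\item[(ii)] $|Mu|_\infty\le C\beta L^{-3/2}|u|$ for all $u\in\cN_1\oplus\cN_2$, where $C$ is absolute.
\end{enumerate}
\end{lem}

\begin{proof}
Let $T_0$ be the map of Lemma \ref{lem:cut} for $(p,p')=(0,L)$. Put $p_0=L$ and, for $r\ge1$,
\[
p_r=p_{r-1}+\Big\lfloor\frac{L}{r(r+1)}\Big\rfloor,\qquad\mu_r=\frac1{64}\Big(\frac{63}{64}\Big)^{r-1}.
\]
Then $p_r\le2L$, $\sum_r\mu_r=1$ and $\sum_{s\ge r}\mu_s=64\mu_r$. Let $T_r$ be the map of Lemma \ref{lem:cut} for $(p,p')=(p_{r-1},p_r)$. For this map $\ell\ge L/(r(r+1))$, also when $p_r=p_{r-1}$. On $\cN$ define
\[
U=\sum_{r\ge1}\mu_rT_r,\qquad\langle e,f\rangle_*=\sum_{r\ge1}\mu_r\langle P_{p_r}e,f\rangle.
\]
The first series converges because $\|T_r\|\le5$. The second is an inner product, and its norm satisfies $|P_Le|\le|e|_*\le|e|$. The vector $Ue$ agrees with $e$ at $j\le L$ and vanishes at $j>2L$. By Lemma \ref{lem:cut}, the Cauchy--Schwarz inequality and $\sum_r\mu_rr^3(r+1)^3<\infty$,
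\begin{equation}\label{eq:MU}
|MUe|_\infty\le400\beta L^{-3/2}\sum_r\mu_r\{r(r+1)\}^{3/2}|P_{p_r}e|\le C\beta L^{-3/2}|e|_*.
\end{equation}
Since $|f|_*^2\ge64\sum_r\mu_r|P_{(p_{r-1},p_r]}f|^2$, we also have
\begin{equation}\label{eq:coercive}
|\langle Ue,f\rangle-\langle e,f\rangle_*|\le4\sum_r\mu_r|P_{p_r}e|\,|P_{(p_{r-1},p_r]}f|\le\tfrac12|e|_*|f|_*.
\end{equation}

Consider the bilinear form
\[
\omega(e,f)=\langle Ue,f-T_0f\rangle=\langle Ue,f\rangle-\langle P_Le,T_0f\rangle.
\]
The second equality holds because $T_0f$ vanishes at $j>L$. As $|T_0f|\le5|P_Lf|$, \eqref{eq:coercive} gives
\begin{equation}\label{eq:omega}
|\omega(e,f)|\le7|e|_*|f|_*,\qquad\omega(f,f)\ge\tfrac12|f|_*^2-5|P_Lf|^2.
\end{equation}
Diagonalize the form $\langle P_Le,f\rangle$ with respect to $\langle\cdot,\cdot\rangle_*$. This yields a decomposition $\cN=\mathcal U\oplus\mathcal V$, orthogonal for both forms, with
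\[
|P_Le|^2\ge\tfrac1{20}|e|_*^2\quad(e\in\mathcal U),\qquad|P_Lf|^2\le\tfrac1{20}|f|_*^2\quad(f\in\mathcal V).
\]
By \eqref{eq:omega}, $\omega(f,f)\ge|f|_*^2/4$ on $\mathcal V$, so $\omega$ is non-degenerate there. Hence there is a unique linear map $R:\mathcal U\to\mathcal V$ such that $\omega(e+Re,f)=0$ for all $e\in\mathcal U$ and $f\in\mathcal V$. Taking $f=Re$ gives $|Re|_*\le28|e|_*$. Define
\[
\cN_1=\{U(e+Re):e\in\mathcal U\},\qquad\cN_2=\{f-T_0f:f\in\mathcal V\}.
\]
These spaces satisfy (i), and they are orthogonal by the choice of $R$.

For $e\in\mathcal U$, the vectors $P_Le$ and $P_LRe$ are orthogonal. Together with \eqref{eq:MU}, this gives
\[
|U(e+Re)|^2\ge|P_L(e+Re)|^2\ge\tfrac1{20}|e|_*^2,\qquad|MU(e+Re)|_\infty\le29C\beta L^{-3/2}|e|_*.
\]
For $f\in\mathcal V$,
\[
|f-T_0f|^2\ge|f|^2-|P_Lf|^2\ge\tfrac{19}{20}|f|_*^2,\qquad|M(f-T_0f)|_\infty=|MT_0f|_\infty\le400\beta L^{-3/2}|f|_*.
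\]
Both parametrizations are therefore injective, so the dimensions add up to $L$. The same inequalities prove (ii) on each of $\cN_1$ and $\cN_2$, and hence on their orthogonal sum.
\end{proof}

Under an eigenvalue bound, the elements of $\cN$ decay across the window. We shall use the following consequence of the Cauchy--Schwarz inequality: if the non-zero entries of a matrix $Y$ satisfy $m\le i-j<2m$, and its rows have norm at most $a$, then
\begin{equation}\label{eq:band}
\|Y\|\le a\sqrt m.
\end{equation}
Indeed, $|Yv|^2\le a^2\sum_i|P_{(i-2m,i-m]}v|^2\le a^2m|v|^2$.

\begin{lem}\label{lem:decay}
Let $M$ be a window matrix with $N=4L$ and $\vartheta_m=m^{1/2-\tau}$, where $\tau>1/2$. Suppose that $\gamma\ge16$ and that $|Mv|\ge\gamma\beta|v|/(2L)$ for every $v$ supported in $(0,N]$. Then, with $C,c>0$ depending only on $\tau$,
\[
|P_{(L,N]}e|\le C\big\{\exp(-c\gamma)+L^{2-\tau}/\beta\big\}|P_Le|,\qquad e\in\cN.
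\]
\end{lem}

\begin{proof}
Put $u(k)=|P_{(k,\infty)}e|$, $g=\lceil8L/\gamma\rceil\le L/2$ and $\pi_m=m^{2-\tau}/\beta$. Thus $\pi$ is a probability distribution on $\cD$. For $g\le k\le L$, let $\psi_j=\min\{1,(j-k+g)_+/g\}$. The coordinatewise product $\psi e$ is supported in $(0,N]$, and
\[
(M\psi e)_i=\sum_ja_{ij}(\psi_j-\psi_i)e_j.
\]
The terms with $m\le i-j<2m$ have $|\psi_j-\psi_i|\le2m/g$, and they vanish unless $j>k-g-2m$. By the hypothesis and \eqref{eq:band},
\begin{equation}\label{eq:renewal}
u(k)\le\frac{2L}{\gamma\beta}\sum_{m\in\cD}\frac{2m^{2-\tau}}{g}\,u(k-g-2m)\le\frac12\sum_{m\in\cD}\pi_mu(k-g-2m).
\end{equation}

Let $m_1,m_2,\ldots$ be independent with law $\pi$. Put $k_0=L$ and $k_r=k_{r-1}-g-2m_r$, and let $\nu=\min\{r:k_r<g\}$. Then $1\le\nu\le L$. Iterating \eqref{eq:renewal} up to time $\nu$ gives $u(L)\le|e|\,\E2^{-\nu}$. In particular $u(L)\le|e|/2$, and so $|e|\le2|P_Le|$.

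It remains to bound $\E2^{-\nu}$. If $\nu=r$, then $(r+1)g+2\sum_{s\le r}m_s>L$. Hence either $(r+1)g>L/2$, or $m_s>L/(4r)$ for some $s\le r$. Also
\[
\PP\big(m_1>L/(4r)\big)\le\beta^{-1}(4r/L)^\tau\sum_{m\in\cD}m^2\le(4r)^\tau L^{2-\tau}/\beta.
\]
Therefore
\[
\E2^{-\nu}\le2^{1-L/(2g)}+\frac{L^{2-\tau}}{\beta}\sum_{r\ge1}2^{-r}r(4r)^\tau.
\]
Finally, $L/g\ge\min\{L,\gamma/16\}$, and $2^{-L/2}\le C_\tau L^{-\tau}\le C_\tau L^{2-\tau}/\beta$ because $\beta\le L^2$.
\end{proof}

The last lemma is used for the lower bounds.

\begin{lem}\label{lem:lower}
Let $N\le n$ and suppose that $\Sigma_N=\Cov(x_1,\ldots,x_N)\ge\sigma^2I$ with $\sigma>0$. Put $Q=\Sigma_N^{-1}$. Let $u,v\in\R^N$ be non-zero vectors such that $|i-j|>b$ whenever $u_iv_j\ne0$. Then
\[
\cE_b(x)\ge\frac{\rho\sigma}{2\sqrt N},\qquad\rho:=\frac{u^\top Qv}{(u^\top Qu)^{1/2}(v^\top Qv)^{1/2}}.
\]
\end{lem}

\begin{proof}
Let $\{y_i\}$ be an AR($b$) process and $\alpha=\sqrt N\sigma^{-1}\max_i\|x_i-y_i\|_2$. We must show that $\rho\le2\alpha$, and may assume $\alpha<1$. For $a\in\R^N$,
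\[
\Big\|\sum_{i\le N}a_i(x_i-y_i)\Big\|_2\le\alpha\sigma|a|\le\alpha(a^\top\Sigma_Na)^{1/2}.
\]
Thus $\Cov(y_1,\ldots,y_N)$ lies between $(1-\alpha)^2\Sigma_N$ and $(1+\alpha)^2\Sigma_N$, and its inverse $Q'$ lies between $(1+\alpha)^{-2}Q$ and $(1-\alpha)^{-2}Q$. By \eqref{eq:ar}, $Q'=\Phi^\top\operatorname{diag}(1/\Var z_i)\Phi$, where $\Phi$ is lower triangular with $\Phi_{ij}=0$ for $i-j>b$. Hence $u^\top Q'v=0$. Normalizing so that $u^\top Qu=v^\top Qv=1$, we find
\[
\frac{2+2\rho}{(1+\alpha)^2}\le(u+v)^\top Q'(u+v)=(u-v)^\top Q'(u-v)\le\frac{2-2\rho}{(1-\alpha)^2}.
\]
This rearranges to $\rho\le2\alpha/(1+\alpha^2)$.
\end{proof}

\section{Proofs of the main results}

Adding a deterministic sequence to an AR($b$) process changes only its intercepts. We may therefore assume throughout that $\E x_i=0$.

\begin{proof}[Proof of Lemma \ref{lem:suff}]
The variables $x_1,\ldots,x_{i-m}$ are functions of $\cF_{i-m}$, and the tail $\sigma$-field of $\{\eta_i\}$ is trivial. Hence
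\[
\|\mathcal P_{i-m}x_i\|_2^2\le\|\E(x_i|\cF_{i-m})\|_2^2=\sum_{j\ge m}\|\E(x_i|\cF_{i-j})-\E(x_i|\cF_{i-j-1})\|_2^2.
\]
As in \citet{Wu}, the $j$-th difference equals $\E(x_i-x_i^{(j)}|\cF_{i-j})$, so the sum is at most $\sum_{j\ge m}\delta(j)^2$. Under the second hypothesis, the normal equations give $\|\mathcal P_{i-m}x_i\|_2^2\le\kappa^{-1}\sum_{j\le i-m}\Sigma_{ij}^2$. Both claims follow from $\sum_{j\ge m}j^{-2\tau}\le C_\tau^2m^{1-2\tau}$.
\end{proof}

The two upper bounds share the following preparation. If $b<16$, take $y_i=\epsilon_i$. The error is $\theta(1)$, which suffices for both theorems. If $b\ge16$, let $L$ be the largest power of two with $8L\le b$, so that $L\ge2$ and $L>b/16$.

Put $\xi_i=\epsilon_i/\|\epsilon_i\|_2$ when $\epsilon_i\ne0$. Choose the remaining $\xi_i$ so that $\xi_1,\ldots,\xi_n$ are centred and orthonormal. Then $x=A\xi$ for a lower triangular matrix $A=(a_{ij})$ with
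\begin{equation}\label{eq:wold}
a_{ii}\xi_i=\epsilon_i,\qquad\sum_{j\le i-m}a_{ij}^2=\|\mathcal P_{i-m}x_i\|_2^2\le\theta(m)^2.
\end{equation}
Let $A_L$ be obtained from $A$ by setting the entries with $i-j\ge L$ to zero. This changes each row by at most $\theta(L)$. We shall take $y=\widetilde A\xi$ for a modification $\widetilde A$ of $A_L$. Covariances and $\mathcal L^2$ distances are then Euclidean inner products and distances between rows.

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\theta(1)=0$, then $x$ is white noise, so assume $\theta(1)>0$. Fix $\varepsilon>0$ and replace every zero diagonal entry of $A_L$ by $\varepsilon$.

\emph{Construction.} For each $t\in\{L,5L,9L,\ldots\}$ with $t+3L\le n$, consider the submatrix of $A_L$ with rows $(t,t+3L]$ and columns $(t-L,t+3L]$. These column sets are disjoint for different $t$. After a shift of indices by $t$, the submatrix is a window matrix with $N=3L$ and $\vartheta_m=\theta(m)$.

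Let $\cN_1,\cN_2$ be given by Lemma \ref{lem:split}, and let $\cM=H\ominus(\cN_1\oplus\cN_2)$. We regard these as subspaces of $\R^n$. Project each of the $3L$ rows of the window orthogonally onto $\cM$. By Lemma \ref{lem:split}(ii), each row moves by at most $C\beta L^{-3/2}$. Since $\dim\cM=3L$, a further change of at most $\varepsilon$ in each row makes these rows a basis of $\cM$. Do this in every window, leave the other rows unchanged, and call the result $\widetilde A$.

\emph{Error.} By monotonicity, $\sum_{m/2<j\le m}j^{1/2}\theta(j)\ge(m/2)^{3/2}\theta(m)$. Summing over $m\in\cD\cup\{L\}$ gives
\[
\max_i\|x_i-y_i\|_2\le\theta(L)+C\beta L^{-3/2}+2\varepsilon\le\frac{C'}{b^{3/2}}\sum_{j=1}^bj^{1/2}\theta(j)+2\varepsilon.
\]

\emph{The AR property.} Fix a window $t$, and write $\Pi_{\mathcal X}$ for the orthogonal projection onto a subspace $\mathcal X$. Let $u$ be a linear combination of the rows of $\widetilde A$ with index at most $t$. Let $v$ be a linear combination of the rows with index greater than $t+3L$. Then $u$ is supported in $[1,t]$ and $v$ in $(t+2L,n]$. By Lemma \ref{lem:split}(i), $u\perp\cN_2$ and $v\perp\cN_1$. Consequently
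\[
u-\Pi_{\cM}u=P_{t-L}u+\Pi_{\cN_1}u,\qquad v-\Pi_{\cM}v=\Pi_{\cN_2}v+P_{(t+3L,n]}v.
\]
Since $\cN_1\perp\cN_2$, it follows that
\begin{equation}\label{eq:markov}
\langle u,v-\Pi_{\cM}v\rangle=\langle u-\Pi_{\cM}u,v-\Pi_{\cM}v\rangle=0.
\end{equation}

Given $i>4L$, choose the window with $t+3L<i\le t+7L$. Consider the residual of row $i$ after projection onto rows $t+1,\ldots,i-1$. It is orthogonal to $\cM$, and it is the sum of an element of $\cM$ and a vector $v$ as above. It therefore equals $v-\Pi_{\cM}v$, and by \eqref{eq:markov} it is also orthogonal to rows $1,\ldots,t$.

Thus the best linear predictor of $y_i$ from all its predecessors is a combination of the last $i-t-1<7L\le b$ of them. For $i\le4L$ there are fewer than $b$ predecessors. The one-step prediction errors of $\{y_i\}$ are uncorrelated, so $\{y_i\}$ is an AR($b$) process. Letting $\varepsilon\to0$ proves \eqref{eq:main}.
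\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kappa}]
By scaling we may take $K=1$. Put $\vartheta_m=m^{1/2-\tau}$ and $\gamma=\sqrt\kappa L/\beta$. Then $\beta\asymp s_b$ and $\gamma\asymp\sqrt\kappa\,b/s_b$, with constants depending only on $\tau$. If $\gamma<16$, then \eqref{eq:kappa} follows from Theorem \ref{thm:main}. It therefore suffices to prove the bound for $\cE_b^\circ(x)$ when $\gamma\ge16$. In this case $\kappa>0$, all $a_{ii}$ are non-zero, and $\|A^{-1}\|\le\kappa^{-1/2}$.

For each $t\in\{L,5L,9L,\ldots\}$ with $t+4L\le n$, let $M$ be the window matrix formed by the rows $(t,t+4L]$ and the columns $(t-L,t+4L]$ of $A_L$. We first check the hypothesis of Lemma \ref{lem:decay}. As $A$ is triangular, the inverse of its principal submatrix on $(t,t+4L]$ is the corresponding submatrix of $A^{-1}$. This principal submatrix thus has smallest singular value at least $\sqrt\kappa$. Apply \eqref{eq:band} with $m=L$ and $m=2L$. Passing from $A$ to $A_L$ changes the submatrix, in operator norm, by at most
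\[
L^{1-\tau}+(2L)^{1-\tau}\le(1+\sqrt2)L^{1-\tau}\le8\beta/L\le\sqrt\kappa/2,
\]
where we used $\beta\ge(L/2)^{2-\tau}\ge2^{-3/2}L^{2-\tau}$. Hence $|Mv|\ge\sqrt\kappa|v|/2=\gamma\beta|v|/(2L)$ for $v$ supported in $(0,4L]$, as required.

\emph{Construction and error.} Let $T$ be the map of Lemma \ref{lem:cut} for $(p,p')=(2L,3L)$. For $v\in H$, let $\Gamma v$ be the unique element of $\cN$ such that $P_{2L}\Gamma v$ is the orthogonal projection of $v$ onto $P_{2L}\cN$. In each window replace $M$ by
\[
\widetilde M=M-MT\Gamma,
\]
and call the resulting matrix $\widetilde A$. Since $|P_L\Gamma v|\le|v|$, Lemmas \ref{lem:cut} and \ref{lem:decay} show that each row of $MT\Gamma$ has norm at most
\[
C\beta L^{-3/2}\big\{\exp(-c\gamma)+L^{2-\tau}/\beta\big\}=C\big\{\beta L^{-3/2}\exp(-c\gamma)+L^{1/2-\tau}\big\}.
\]
Adding $\theta(L)\le L^{1/2-\tau}$ gives the right-hand side of \eqref{eq:kappa}.

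\emph{The AR property.} The map $\Gamma$ uses only the coordinates $j\le2L$. Also $(MTe)_i=(Me)_i=0$ for $i\le2L$ and $e\in\cN$. Hence $\widetilde A$ is lower triangular and has the same diagonal as $A$.

Suppose that $\widetilde Mv=0$. Then $f=v-T\Gamma v$ belongs to $\cN$, while $P_{2L}f=P_{2L}(v-\Gamma v)$ is orthogonal to $P_{2L}\cN$. Thus $P_{2L}f=0$, so $f=0$, and $v=T\Gamma v$ vanishes on $(3L,4L]$. It follows that the coordinate vectors with indices in $(3L,4L]$ lie in the row space of $\widetilde M$. In other words,
\[
\xi_j\in\operatorname{span}(y_{t+1},\ldots,y_{t+4L}),\qquad t+3L<j\le t+4L.
\]
For $i>t+4L$, row $i$ of $\widetilde A$ is supported in $(t+3L,i]$ and has diagonal entry $a_{ii}\ne0$. By induction on $i>t+4L$,
\[
y_i-a_{ii}\xi_i\in\operatorname{span}(y_{t+1},\ldots,y_{i-1})\quad\text{and}\quad\xi_i\in\operatorname{span}(y_{t+1},\ldots,y_i).
\]
Given $i>5L$, choose $t$ with $t+4L<i\le t+8L$. Then $y_i-\epsilon_i$ is a combination of fewer than $8L\le b$ immediate predecessors. For $i\le5L$ the same follows from triangularity. Hence \eqref{eq:ar} holds with $z_i=\epsilon_i$.
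\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We construct one process for each term of \eqref{eq:lower}. When $\tau<2$, the second term is at most a constant times the first, so only the first process is needed.

\emph{The first term.} Let $N\in[2b,4b)$ be a power of two. Let $O$ be an orthogonal $N\times N$ matrix with entries $\pm N^{-1/2}$, namely a normalized Hadamard matrix, and put $\varepsilon=N^{1/2}(2N)^{-\tau}\le1$. Define
\[
x_{N+i}=2\eta_{N+i}+\varepsilon\sum_{j=1}^NO_{ij}\eta_j,\qquad1\le i\le N,
\]
and $x_i=2\eta_i$ for $i\notin(N,2N]$. The coefficient bounds hold, and $\Sigma\ge(2-\varepsilon)^2I\ge I$. The cross-covariance matrix of the blocks $(N,2N]$ and $[1,N]$ is $2\varepsilon O$.

For an AR($b$) process $\{y_i\}$, the corresponding matrix $Y$ has rank at most $b$. Indeed, by \eqref{eq:ar} the second block is an affine function of $y_{N-b+1},\ldots,y_N$ and of noise uncorrelated with the first block. Restricting to $\ker Y$ shows that the nuclear norm of $2\varepsilon O-Y$ is at least $2\varepsilon(N-b)\ge\varepsilon N$.

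On the other hand, for random vectors $\bm u,\bm v$ the nuclear norm of $\Cov(\bm u,\bm v)$ is at most $(\E|\bm u|^2\,\E|\bm v|^2)^{1/2}$. Put $\Delta=\max_i\|x_i-y_i\|_2$. Writing $y=x+(y-x)$ in both blocks, we obtain
\[
\varepsilon N\le N\{(2+\sqrt5)\Delta+\Delta^2\}.
\]
Since $\varepsilon\le1$, this gives $\Delta\ge\varepsilon/6\ge c_\tau b^{1/2-\tau}$.

\emph{The second term, for $\tau\ge2$.} Let $\mathsf S$ be the shift matrix, $(\mathsf Sv)_i=v_{i-1}$ with $v_0=0$. Define $x=A\eta$, where
\[
A=\sigma I+\sum_{j=1}^bj^{-\tau}(I-\mathsf S^j),\qquad\sigma=\sqrt\kappa+s_b/b\le2.
\]
The coefficient bounds hold. Since $v^\top Av\ge\sigma|v|^2$, we have $\Sigma\ge\sigma^2I\ge\kappa I$. From now on restrict all matrices to the first $N=15b$ indices, so that $Q=\Sigma_N^{-1}=(A^{-1})^\top A^{-1}$.

Consider the compound Poisson process that makes jumps of size $j$ at rate $j^{-\tau}$, for $1\le j\le b$. Let $\zeta$ be its value at an independent exponential time $\mathsf T$ of rate $\sigma$. Then
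\[
\sigma A^{-1}=\int_0^\infty\sigma\exp(-tA)\,dt=\E\,\mathsf S^\zeta.
\]
Let $u$ and $v$ be the indicator vectors of $[1,b]$ and $(2b,15b]$, and let $\zeta'$ be an independent copy of $\zeta$. We have $\sigma^2u^\top Qu\le b$, $\sigma^2v^\top Qv\le13b$ and
\[
\sigma^2u^\top Qv=\E\langle\mathsf S^\zeta u,\mathsf S^{\zeta'}v\rangle\ge b\,\PP(3b\le\zeta\le14b)\,\PP(\zeta\le b).
\]

The variable $X=\mathsf Ts_b/b$ is exponential with rate $q=1+\sqrt\kappa\,b/s_b\ge1$. Given $X$, the mean of $\zeta$ is $bX$ and its variance is at most $b^2X$. Chebyshev's inequality on $\{8\le X\le9\}$ and Markov's inequality on $\{X\le1/2\}$ give
\[
\PP(3b\le\zeta\le14b)\ge\tfrac{16}{25}\exp(-8q)\{1-\exp(-1)\},\qquad\PP(\zeta\le b)\ge\tfrac12\{1-\exp(-1/2)\}.
\]
Thus Lemma \ref{lem:lower} applies with $\rho\ge c\exp(-8q)$. As $\sigma\ge s_b/b$, it yields
\[
\cE_b(x)\ge c'\,b^{-3/2}s_b\exp(-8\sqrt\kappa\,b/s_b).
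\]
Choosing the process with the larger lower bound proves \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Examples \ref{ex:diff} and \ref{ex:noninv}]
In both examples $\theta(1)\le2$ and $\theta(m)=0$ for $m\ge2$, so the upper bounds follow from Theorem \ref{thm:main}.

In Example \ref{ex:diff}, take $N=3b+2$. The matrix $\Sigma_N$ is tridiagonal with entries $2$ and $-1$. Its smallest eigenvalue is $4\sin^2(\pi/(2N+2))\ge4/(N+1)^2$. Its inverse has entries $Q_{ij}=i(N+1-j)/(N+1)$ for $i\le j$. The coordinate vectors at $b+1$ and $2b+2$ give $\rho=1/2$ in Lemma \ref{lem:lower}, which proves the lower bound.

In Example \ref{ex:noninv}, $\epsilon_i=\eta_i=\sum_{j=0}^{i-1}2^jx_{i-j}$, which gives the predictor. Let $\{y_i\}$ satisfy \eqref{eq:ar} with $z_i=\eta_i$. The equation at $i=b+2$ provides a non-zero vector $v$, supported in $[2,b+2]$, such that $v^\top y-\eta_{b+2}$ is constant. For $1\le j\le b+1$, the coefficient of $\eta_j$ in $v^\top(x-y)$ is $v_j-2v_{j+1}$. These coefficients have Euclidean norm at least $2|v|-|v|$. Hence
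\[
|v|\le\|v^\top(x-y)\|_2\le\sqrt{b+1}\,|v|\max_i\|x_i-y_i\|_2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cov}]
Let $Y_{ij}=\Sigma_{ij}\mathbf 1(|i-j|>m)$. By diagonal dominance, $t_mI-Y\ge0$. Let $x'$ be a centred vector with this covariance matrix, uncorrelated with $x$. Then $\|x_i'\|_2=\sqrt{t_m}$, and $x+x'$ is uncorrelated beyond lag $m$. For this series $\theta(k)\le\sqrt{v+t_m}$ when $k\le m$, and $\theta(k)=0$ when $k>m$. Theorem \ref{thm:main} and the triangle inequality give the first claim. For the second, use $t_m=O(m^{1-\tau})$ and $m=\lfloor b^{3/(\tau+2)}\rfloor$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:var}]
If $\bar\theta(0)=0$ the series is deterministic, so assume $\bar\theta(0)>0$. Form a scalar series by placing $x_{ir}$ at position $(i-1)d+r$. For this series $\theta(k)\le\bar\theta(\lfloor k/d\rfloor)$. Theorem \ref{thm:main}, with its constant doubled, gives an AR($bd$) process whose error is at most
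\[
\frac{C}{(bd)^{3/2}}\sum_{k=1}^{bd}k^{1/2}\bar\theta(\lfloor k/d\rfloor)\le\frac{C}{b^{3/2}}\sum_{m=0}^b(m+1)^{1/2}\bar\theta(m).
\]
Regrouped into vectors, its defining equations read
\[
\Phi_{i0}\bm y_i=\bm\phi_i+\sum_{j=1}^{\min\{b,i-1\}}\Phi_{ij}\bm y_{i-j}+\bm z_i,
\]
where $\Phi_{i0}$ is lower triangular with unit diagonal. Multiplying by $\Phi_{i0}^{-1}$ gives a VAR($b$) process.
\end{proof}

\end{document}
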